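# A Four-Corner Proof for Equivariant Layers in Deep Weight Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that process the weights of other networks can be built from linear layers that commute with permutations of hidden neurons. Navon et al. (2023) determined all such layers by a character computation, and Sverdlov et al. (2025) shortened the derivation using Schur's lemma. We give an elementary proof that treats all blocks of a layer at once. Store the weights and biases as arrays whose rows belong to odd layers and whose columns belong to even layers. Apply a block to an array with one nonzero entry, in the top-left position. The four corners of the output then give the parameters of the block. This proves the full theorem, including the implementation by pooling, broadcasting and dense layers and the exact parameter counts, without using any earlier result.

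## 1. Introduction

Renumbering the hidden neurons of a multilayer perceptron (MLP) changes its weights but not the function it computes (Hecht-Nielsen, 1990). Navon et al. (2023) built an architecture, DWSNets, around this symmetry. Their main theorem (Theorem 5.1 there) describes every equivariant linear map from the weight space to itself. Such a map has one block for each ordered pair of weight or bias spaces. Four tables, with 45 rows in total, give the implementations of the blocks and their numbers of parameters.

Existing proofs pass through an auxiliary description of the equivariant maps: a dimension formula, a list of orbits of index pairs, or a decomposition into irreducible representations. This suggests a question: *can the parameters of an equivariant layer be read off directly from its output?*

**Our approach.** We transpose alternate weight matrices, so that each hidden layer indexes only rows or only columns. All blocks then have the same four-term form. To prove this, we apply a block to an *impulse*, an array supported on its top-left entry. The output determines the block. Symmetry forces its rows after the first to be equal, and likewise its columns. Every such array is a constant, plus a first row, plus a first column, plus a corner. These four pieces are exactly what pooling and broadcasting make of an impulse.

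**Contributions.** (1) We give a self-contained proof of the characterization, in which one explicit formula for the parameters yields both completeness and linear independence (Appendix A). (2) We recover all 45 table rows by substitution (Appendix B). (3) We show that the same proof covers multiple channels, invariant layers and bias terms (Appendix C).

## 2. Previous Work

Navon et al. (2023) construct candidate blocks from the set layers of Zaheer et al. (2017) and Hartford et al. (2018), check their independence, and compare their number with a trace formula. They evaluate the formula in ten weight-to-weight cases and omit the other three families as similar. Zhou et al. (2023) obtain an equivalent layer by tabulating the orbits of pairs of input and output indices, following the parameter-sharing method of Ravanbakhsh et al. (2017).

The simplest earlier proof we know is that of Sverdlov et al. (2025). It introduces $2M-2$ representations for an $M$-layer MLP and establishes that they are absolutely irreducible and pairwise non-isomorphic. It then decomposes five kinds of weight and bias spaces into them and applies Schur's lemma. Implementing the layers also requires the projections onto the components. Our proof needs none of these steps and arrives directly at the pooling and broadcasting form.

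Several works treat more general tensors. Maron et al. (2019) and, for coupled tensors, Graham et al. (2019) classify matrix entries by the equality patterns of their indices. Graham et al. also describe a pooling and broadcasting implementation. Godfrey et al. (2023) prove, for one symmetric group, that such operations form a basis, by a change of basis over set partitions. Zhou et al. (2024) use partitions to generate layers for arbitrary weight spaces. Maron et al. (2020) and Wang et al. (2020) describe layers for product groups by Kronecker products. Our proof requires no partitions, product theorem or dimension count, and it never examines the matrix of a block.

Two ideas we use are borrowed. First, an equivariant map on a transitive permutation representation is determined by the image of one basis vector, and that image is fixed by the vector's stabilizer. This is the easy half of Frobenius reciprocity (Fulton & Harris, 1991); Sannai et al. (2024) use a related reduction to stabilizers for neural networks. Second, the four-term layer from one matrix space to itself is due to Hartford et al. (2018), and the four regions of our output array are their four classes of tied parameters. What we add is the odd–even layout and the reading of parameters from the corners, which together let one argument handle every block.

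## 3. Preliminaries

**Notation.** An *array with $c$ channels* is a matrix whose entries lie in $\mathbb R^c$. Real matrices multiply an array on the left or right, channel by channel. For $A\in\mathbb R^{c'\times c}$, the array $A(X)$ is obtained by applying $A$ to every entry of $X$. We write $J$ for an all-ones matrix, possibly rectangular, whose size is fixed by the context, and $\delta_{ij}$ for the Kronecker delta.

**Equivariance.** If a group $G$ acts linearly on $\mathcal U$ and $\mathcal U'$, a map $T:\mathcal U\to\mathcal U'$ is *equivariant* when $T(gX)=gT(X)$ for all $g\in G$ and $X\in\mathcal U$.

**Basic layers.** $\mathrm{POOL}$ sums over chosen axes, $\mathrm{BC}$ copies along new axes, and $\mathrm{LIN}(c,c')$ is a dense map $\mathbb R^c\to\mathbb R^{c'}$. Sums of compositions of these give the DeepSets layer $L_{\mathrm{DS}}(c,c')$ and the layer $L_{\mathrm{Har}}$ of Hartford et al.:

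$$
L_{\mathrm{DS}}(x)_i=A_0\sum_{p}x_{p}+A_1x_i,
$$

$$
L_{\mathrm{Har}}(X)_{ij}=A_0\sum_{p,q}X_{pq}+A_1\sum_qX_{iq}+A_2\sum_pX_{pj}+A_3X_{ij}.
$$

All coefficients lie in $\mathbb R^{c'\times c}$. We use only the definitions of these layers.

## 4. Permutation Symmetries and the Odd–Even Layout

Fix an MLP with $M\ge2$ layers and widths $d_0,\dots,d_M$. Its weights $W_m\in\mathcal W_m=\mathbb R^{d_m\times d_{m-1}}$ and biases $b_m\in\mathcal B_m=\mathbb R^{d_m}$ form the weight space

$$
\mathcal V=\bigoplus_{m=1}^M(\mathcal W_m\oplus\mathcal B_m).
$$

An element of $G=S_{d_1}\times\dots\times S_{d_{M-1}}$ assigns a permutation matrix $P_m$ to each hidden layer $1\le m<M$. With $P_0$ and $P_M$ equal to the identity, it acts by

$$
W_m\mapsto P_m^TW_mP_{m-1},\qquad b_m\mapsto P_m^Tb_m. \tag{1}
$$

We regard each summand of $\mathcal V$ as a space of arrays indexed by hidden neurons. Input and output neurons are never permuted, so they serve as channels.

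| Summand | Hidden layers indexing it | Entries | Channels $c$ |
|---|---|---|---|
| $\mathcal W_1$ | $1$ | rows of $W_1$ | $d_0$ |
| $\mathcal W_m$, $1<m<M$ | $m-1,\ m$ | scalars | $1$ |
| $\mathcal W_M$ | $M-1$ | columns of $W_M$ | $d_M$ |
| $\mathcal B_m$, $m<M$ | $m$ | scalars | $1$ |
| $\mathcal B_M$ | none | the vector $b_M$ | $d_M$ |

Each summand involves at most one odd and one even hidden layer. **We let the odd layer index the rows and the even layer index the columns.** If there is no odd hidden layer, the array has a single row. If there is no even one, it has a single column. On every summand, (1) now reads

$$
X\mapsto P^TXQ, \tag{2}
$$

where $P$ and $Q$ are the permutation matrices of the row and column layers, or the $1\times1$ identity for a missing layer. A factor of $G$ that moves the rows of one array never moves the columns of any array.

Two summands *share rows* if their rows are indexed by the same hidden layer and that layer has at least two neurons. *Sharing columns* is defined in the same way.

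## 5. A Characterization of Linear Equivariant Layers

### 5.1. Overview and Main Result

A linear map $L:\mathcal V\to\mathcal V$ has one block $T:\mathcal U\to\mathcal U'$ for each ordered pair of summands. Write $c$ and $c'$ for their numbers of channels, and $s\in\{0,1,2\}$ for the number of axes they share.

**Theorem 5.1 (Equivariant layers between weight spaces; Navon et al., 2023).** *A linear map $L:\mathcal V\to\mathcal V$ is equivariant if and only if each of its blocks has the form*

$$
T(X)=A_0(JXJ)+\underbrace{A_1(XJ)}_{\text{rows shared}}+\underbrace{A_2(JX)}_{\text{columns shared}}+\underbrace{A_3(X)}_{\text{both shared}}, \tag{3}
$$

*where the coefficients lie in $\mathbb R^{c'\times c}$ and a marked term is present only under its condition. The coefficients are unique, so the block has exactly $2^scc'$ free parameters. It is implemented by*

$$
\begin{array}{ll}
\mathrm{POOL}\to\mathrm{LIN}(c,c')\to\mathrm{BC}&\text{if }s=0,\\
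\mathrm{POOL}\to L_{\mathrm{DS}}(c,c')\to\mathrm{BC}&\text{if }s=1,\\
L_{\mathrm{Har}}&\text{if }s=2,
\end{array}
$$

*where pooling is over the unshared axes of the input and broadcasting is along the unshared axes of the output.*

The complete proof is in Appendix A. Appendix B matches this statement with the original tables.

### 5.2. Reading a Block from Its Output

**Bias-to-bias layers.** The method is easiest to see for an equivariant block $T:\mathcal B_1\to\mathcal B_1$. The vector $T(1,0,\dots,0)$ is fixed by every permutation that fixes the first neuron, so it has the form $(a_0+a_1,a_0,\dots,a_0)$. The equivariant map $x\mapsto a_0Jx+a_1x$ gives the same output. The two maps therefore agree on every standard basis vector and are equal.

**General blocks.** With two axes, the same reasoning shows that the output of an impulse is

$$
\begin{pmatrix}
a_0+a_1+a_2+a_3&a_0+a_1&\cdots&a_0+a_1\\
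a_0+a_2&a_0&\cdots&a_0\\
\vdots&\vdots&&\vdots\\
a_0+a_2&a_0&\cdots&a_0
\end{pmatrix}.
$$

The parameters are differences of the corners. Along an unshared axis the impulse singles out no neuron, so the corresponding differences vanish. This accounts for the conditions in (3).

## 6. Conclusion and Future Work

In the odd–even layout, every block of an equivariant weight-space layer has one form, and its parameters can be read from the corners of its output on an impulse.

**Limitations.** The argument uses the fact that rows and columns are permuted independently. It does not cover a recurrent weight matrix, where one permutation acts on both axes. It also does not produce the irreducible decomposition of Sverdlov et al. (2025), which has uses beyond this theorem.

**Future work.** It would be useful to have an equally direct formula for the parameters of layers on recurrent and attention weight spaces.

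## A. Proof of Theorem 5.1

The group maps each summand to itself, so $L$ commutes with it exactly when every block does. Fix a block $T:\mathcal U\to\mathcal U'$, and let the arrays in $\mathcal U'$ have $k$ rows and $n$ columns. Coefficients absent from (3) are taken to be zero.

**The maps (3) are equivariant.** Multiplying $J$ on either side by a permutation matrix leaves it unchanged. A shared axis receives the same permutation in the input and the output. By (2), each term present in (3) is therefore equivariant.

**Impulses determine a block.** For $z\in\mathbb R^c$, let $E_z\in\mathcal U$ have $z$ in position $(1,1)$ and zeros elsewhere. The group can move this entry to any position, and the resulting arrays span $\mathcal U$. Hence two equivariant linear maps that agree on all $E_z$ are equal. The map (3) sends $E_z$ to the array whose $(i,j)$ entry is

$$
A_0z+\delta_{i1}A_1z+\delta_{j1}A_2z+\delta_{i1}\delta_{j1}A_3z. \tag{4}
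$$

**Every equivariant block has the form (3).** Let $T$ be equivariant and put $Y=T(E_z)$. Any group element that fixes $E_z$ also fixes $Y$. Swap two neurons in the layer indexing the rows of $Y$. This swap fixes $E_z$ if neither neuron is the first, and it always fixes $E_z$ if rows are not shared. So rows $2,\dots,k$ of $Y$ are equal, and all its rows are equal if rows are not shared. The same holds for columns.

The array $Y$ is linear in $z$, so its corners define four matrices by

$$
\begin{aligned}
A_0z&=Y_{kn}, & A_1z&=Y_{1n}-Y_{kn},\\
A_2z&=Y_{k1}-Y_{kn}, & A_3z&=Y_{11}-Y_{1n}-Y_{k1}+Y_{kn}.
\end{aligned} \tag{5}
$$

In $Y_{ij}$ we may replace any $i>1$ by $k$ and any $j>1$ by $n$, so $Y_{ij}$ equals (4). If rows are not shared, rows $1$ and $k$ agree, which gives $A_1=A_3=0$. If columns are not shared, likewise $A_2=A_3=0$. These matrices therefore define a map of the form (3). It agrees with $T$ on every $E_z$, so it equals $T$.

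**The coefficients are unique.** Start from any map (3). A shared axis has length at least two, so in (4) the matrices $A_1,A_3$ contribute nothing to row $k$, and $A_2,A_3$ contribute nothing to column $n$. Thus (5) returns the original coefficients. There are $2^s$ of them, each with $cc'$ entries.

**Implementation.** If $s=0$, the map (3) applies $A_0$ to the sum of all entries and copies the result to every position. If only rows are shared, put $x_i=\sum_qX_{iq}$. Then $T(X)_{ij}=A_0\sum_px_p+A_1x_i=L_{\mathrm{DS}}(x)_i$ for every $j$. Sharing only columns is symmetric. If $s=2$, (3) is the definition of $L_{\mathrm{Har}}$. ∎

## B. Specification of All Blocks

The table below assigns each of the 45 rows of Tables 5–8 of Navon et al. (2023), identified by its source and target spaces, to its values of $s,c,c'$ from Section 4. Substituting these values in Theorem 5.1 gives the implementation and parameter count of that row.

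| $s$ | $(c,c')$ | Parameters | Table 5, $\mathcal W\to\mathcal W$ | Table 6, $\mathcal B\to\mathcal B$ | Table 7, $\mathcal W\to\mathcal B$ | Table 8, $\mathcal B\to\mathcal W$ |
|---|---|---|---|---|---|---|
| 2 | $(1,1)$ | $4$ | 3 | | | |
| 1 | $(1,1)$ | $2$ | 6, 9 | 1 | 2, 4 | 2, 4 |
| 1 | $(d_0,1)$ | $2d_0$ | 7 | | 1 | |
| 1 | $(1,d_0)$ | $2d_0$ | 4 | | | 1 |
| 1 | $(d_M,1)$ | $2d_M$ | 5 | | 5 | |
| 1 | $(1,d_M)$ | $2d_M$ | 8 | | | 5 |
| 1 | $(d_0,d_0)$ | $2d_0^2$ | 1 | | | |
| 1 | $(d_M,d_M)$ | $2d_M^2$ | 2 | | | |
| 0 | $(1,1)$ | $1$ | 13, 17 | 4, 6 | 6, 11 | 6, 11 |
| 0 | $(d_0,1)$ | $d_0$ | 14 | | 8 | |
| 0 | $(1,d_0)$ | $d_0$ | 10 | | | 8 |
| 0 | $(d_M,1)$ | $d_M$ | 12 | 3 | 7 | 10 |
| 0 | $(1,d_M)$ | $d_M$ | 16 | 5 | 10 | 7 |
| 0 | $(d_0,d_M)$ | $d_0d_M$ | 15 | | 9 | |
| 0 | $(d_M,d_0)$ | $d_0d_M$ | 11 | | | 9 |
| 0 | $(d_M,d_M)$ | $d_M^2$ | | 2 | 3 | 3 |

The original counts presuppose hidden widths of at least two, since the two DeepSets terms coincide on a layer of width one. Theorem 5.1 also covers width one, through the definition of sharing. For $M=2$ and $d_1\ge2$, it gives $2d_0d_2$ parameters for each block between $\mathcal W_1$ and $\mathcal W_2$, a case that Navon et al. treat outside their tables.

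## C. Channels, Invariant Layers, Biases and Total Dimension

Appendix A uses only the action (2). It therefore applies to any two spaces of arrays in the odd–even layout, with any numbers of channels.

**Feature channels.** For layers $\mathcal V^f\to\mathcal V^{f'}$, replace $c$ and $c'$ by $fc$ and $f'c'$.

**Invariant layers.** Take the target to be a $1\times1$ array, so that $s=0$. A linear invariant map sums the entries of each array in $\mathcal V$ and applies a dense layer to these sums.

**Biases.** A constant term $Y\in\mathcal U'$ is equivariant exactly when $t\mapsto tY$ is equivariant as a map from scalar $1\times1$ arrays. Again $s=0$, so this holds exactly when all entries of $Y$ are the same vector. Together with Theorem 5.1, this describes all affine equivariant layers.

**Total dimension.** Suppose all hidden widths are at least two. Let $\alpha=d_0+2d_M+2M-3$ be the sum of $c$ over all summands, and let $\beta_m$ be its sum over $\mathcal W_m,\mathcal B_m,\mathcal W_{m+1}$. Across all blocks, the matrices $A_0$ have $\alpha^2$ entries. The matrices $A_1$ or $A_2$ belonging to hidden layer $m$ have $\beta_m^2$ entries. There is one scalar $A_3$ for each $\mathcal W_m$ with $1<m<M$. The equivariant linear maps $\mathcal V\to\mathcal V$ therefore form a space of dimension

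$$
\alpha^2+\sum_{m=1}^{M-1}\beta_m^2+(M-2),
$$

in agreement with the formula of Sverdlov et al. (2025).
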